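\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\hg{\hat g}

\title{Locally sparse regression and the shape of the support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression functions of H\"older smoothness $\beta>1$, in fixed dimension $d$, that have at most $s$ nonzero partial derivatives at each point of the support. The relevant variables may change arbitrarily with location. For every star-shaped support with a Lipschitz gauge we determine, up to constants, the minimax mean squared error over all designs on that support. It is $\inf_h\{h^{2\beta}+I(h)/(nh^s)\}$, where $I(h)$ integrates the number of connected pieces, at resolution $h$, of the sections obtained by fixing $s$ coordinates. A linear estimator that uses the support attains this rate, and an oracle told the relevant variables at every point cannot improve on it. The $s$-dimensional rate holds if and only if the number of components of the sections is integrable. This covers convex supports, but not all smooth ones. For star-shaped supports with boundary smoothness $\alpha\ge1$ we find the exact worst-case exponents. Under the uniform design, the $s$-dimensional rate holds on all such supports when $\alpha>2\beta(d-s)/(2\beta+s)$, and fails on some when the inequality is reversed.
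\end{abstract}

\section{Introduction}

A regression function that depends on only $s$ of its $d$ predictors can be estimated as quickly as a function of $s$ variables. If its smoothness is $\beta$, the mean squared error is of order $n^{-2\beta/(2\beta+s)}$, whatever the compact support of the predictors. Miller and Hall (2010) argued that relevance is better treated as a local matter. They call a variable redundant at a point when the corresponding partial derivative vanishes, and their LABAVS algorithm stretches the local regression window in the redundant directions. Their theory allows a general compact support, and measures success against an oracle who has been given the correct variables.

This raises two basic questions. Suppose that at most $s$ variables are relevant at each point, with no control over the regions in which a given set of variables is relevant. How quickly can the function be estimated? And how much of the error is due to not knowing the regions?

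We answer both questions in the minimax sense, for fixed $d$, $\beta>1$, star-shaped supports with a Lipschitz gauge, and the least favourable design. Not knowing the regions costs only a constant factor. The rate itself, however, depends on the topology of the support. Information passes along redundant directions only as far as the support stays connected, so what matters is the number of pieces left after fixing $s$ coordinates. The integral of this number, taken at the resolution of the bandwidth, replaces the volume of the support in the usual variance formula.

The effect can be large. On a convex support, local sparsity is as useful as global sparsity. On a star-shaped support with a twice differentiable boundary, the effective dimension can be about $d/2$. With a Lipschitz boundary it can be $d-1$. A loss persists under the uniform design, for which we also obtain the exact worst-case exponents.

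Section~2 sets out the model and the estimator. Section~3 states the results, and the appendix contains the proofs.

Minimax rates for smooth regression are due to Stone (1982), and rates for interaction models to Stone (1994). Selection of a single set of relevant variables is treated by Lafferty and Wasserman (2008), Bertin and Lecu\'e (2008) and Comminges and Dalalyan (2012), and the corresponding minimax rates by Yang and Tokdar (2015). Rosasco et al.\ (2013) also define relevance through partial derivatives. Piecewise models are studied by Jeong and Ro\v{c}kov\'a (2023) and Xu et al.\ (2026); we compare these with ours in Section~\ref{se:compare}. The shape of the domain is known to affect rates in convex regression (Han and Wellner, 2016) and in pointwise density estimation (Bertin and Klutchnikoff, 2026).

Our geometric tools come from elsewhere. Integrating the number of components of sections is the idea behind the variations of Kronrod and Vitushkin, and bounding such numbers by polynomial approximation is a method described by Yomdin and Comte (2004). Counting components at a fixed resolution is standard in persistent homology; see Cohen-Steiner et al.\ (2010) and Buhovsky et al.\ (2022). To our knowledge these quantities have not previously been shown to determine a regression rate.

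\section{Model and Methodology}

\subsection{Model and definitions}

We observe independent pairs $(X_i,Y_i)$, $i=1,\ldots,n$, with
\[
Y_i=g(X_i)+\epsilon_i .
\]
The predictor $X_i$ has a law $\mu$, the design, carried by a compact set $\cC\subset\bR^d$. The errors are $N(0,\sigma^2)$, with $\sigma>0$, and independent of the predictors. The upper bounds need only conditional mean zero and conditional variance at most $\sigma^2$. Write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm and $|\cdot|$ for the maximum norm on $\bR^d$. All distances are taken in the latter.

We assume throughout that the support is star-shaped, in the following sense:
\begin{equation}\label{eq:star}
\cC=\{x:\rho(x)\le1\},\qquad \rho(ux)=u\rho(x)\ \ (u\ge0),\qquad \rho(x)\ge|x|,\qquad |\rho(x)-\rho(x')|\le\Lambda|x-x'| .
\end{equation}
The function $\rho$ is the gauge of $\cC$. After translation and scaling, every convex body satisfies (\ref{eq:star}) for some $\Lambda$.

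For $\beta>0$, let $m$ be the largest integer below $\beta$. Let $\cH(\beta,L)$ consist of the functions on $\bR^d$ whose derivatives of orders $0,\ldots,m$ are bounded by $L$, and whose derivatives of order $m$ are H\"older continuous with exponent $\beta-m$ and constant $L$. The relevant variables at $x$ are
\[
\cA_g(x)=\{j:\partial_jg(x)\ne0\}.
\]
Fix $\beta>1$ and $1\le s<d$. The locally sparse class is
\[
\cG=\{g\in\cH(\beta,L):\#\cA_g(x)\le s\text{ for all }x\in\cC\}.
\]
For example, if the functions $\phi_j$ have disjoint supports, then $\sum_{j\ge2}\phi_j(x_1)\psi_j(x_j)$ is locally sparse with $s=2$, although it depends on every variable.

We consider the minimax risks
\[
R_n(\cC,\mu)=\inf_{\hg}\sup_{g\in\cG}E\|\hg-g\|_\mu^2,\qquad
R_n(\cC)=\inf_{\hg}\sup_\mu\sup_{g\in\cG}E\|\hg-g\|_\mu^2 .
\]
Let $R_n^{\rm o}(\cC)$ be defined as $R_n(\cC)$, except that the estimator may depend on $\mu$ and on the whole map $x\mapsto\cA_g(x)$, $x\in\cC$. This is the risk of the oracle, and $R_n^{\rm o}(\cC)\le R_n(\cC)$.

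For $S\subset\{1,\ldots,d\}$ and $a\in\bR^S$, let $(a,y)$ be the point with $x_S=a$ and remaining coordinates $y$. The section of $\cC$ at $a$ is $\cC(a)=\{y:\rho(a,y)\le1\}$.

\begin{defn}
Let $0<h\le1$ and $\#S=s$. An $h$-piece at $a$ is a connected component of $\{y:\rho(a,y)<1+h\}$ that meets $\cC(a)$. Let $B_S(a,h)$ be the number of $h$-pieces, and $B_S(a,0)$ the number of connected components of $\cC(a)$. Put
\[
I_S(h)=\int_{\bR^S}B_S(a,h)\,da,\qquad I(h)=\sum_{\#S=s}I_S(h).
\]
\end{defn}

Thus two parts of a section are counted separately if they remain apart when the support is inflated by the factor $1+h$. For a concrete case, take $d=2$ and $s=1$, and let the upper edge of $\cC$ be serrated. A function with $\partial_2g=0$ on $\cC$ depends locally on the height $x_1$ alone, but it may be a different function of height in each tooth. The quantity $I(h)$ adds up the heights of the teeth that can be resolved at scale $h$.

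Constants $c,C>0$ may change from line to line. They depend only on $d,s,\beta,L,\sigma,\Lambda$, and on further parameters when these are introduced. The symbol $\asymp$ denotes equality up to such constants.

\subsection{The estimator}\label{se:est}

For a function $f$ on the grid $\delta\bZ^d$, put $\Delta_jf(x)=f(x+\delta e_j)-f(x)$ and $\Delta_T=\prod_{j\in T}\Delta_j$. Set
\[
c_1=4s+9,\qquad t_0=\frac1{2(m+1)c_1}.
\]
The construction has parameters $0<h\le t\le t_0$ and $\lambda\in\{1,1+c_1t\}$.

\medskip
\noindent\textsl{Algorithm}
\begin{enumerate}
\item Put $\delta=h/(4\Lambda m)$. Take all functions $f$ on $\delta\bZ^d$ such that $\Delta_Jf(x)=0$ whenever $\#J=s+1$ and $\rho(x)\le\lambda-4t$.
\item Partition $\bR^d$ into blocks of side $m\delta$ with vertices in $m\delta\bZ^d$. On each block, interpolate $f$ by a polynomial of degree $m$ in each variable.
\item Restrict the interpolants to $\{\rho\le\lambda-c_1t\}$. Call the resulting linear space $\cE(h,t,\lambda)$. In particular, $\cE_h=\cE(h,h,1+c_1h)$ is a space of functions on all of $\cC$.
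\item Given a finite-dimensional space $\cE$ of functions on $\cC$ and a point $x$, let $P$ be the orthogonal projection of $\bR^{n+1}$ onto $\{(f(X_1),\ldots,f(X_n),f(x)):f\in\cE\}$. Put
\[
\hg_{\cE}(x)=(1-P_{n+1,n+1})\sum_{i=1}^nP_{n+1,i}Y_i .
\]
\end{enumerate}

Step~4 is the modification of least squares introduced by Forster and Warmuth (2002). Our main estimator is $\hg_{\cE_h}$. It is linear in the responses, and its construction requires only linear algebra on $O(h^{-d})$ grid values.

\subsection{Further remarks}

\begin{enumerate}
\item The estimator never tests whether a variable is relevant. Lemma~\ref{lm:box} shows that local sparsity implies the linear constraints in Step~1. The upper bounds use nothing else about $\cG$ apart from smoothness. They therefore also hold for members of $\cH(\beta,L)$ that are locally sums of functions of $s$ variables.
\item The estimator uses $\cC$ and $\beta$. Theorem~\ref{th:convex} removes the need to know $\cC$ when it is convex. We do not study adaptation to $\beta$, growing $d$, or recovery of the sets $\cA_g(x)$.
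\item If the support is a finite union of translates of sets satisfying (\ref{eq:star}), we may assign each point to one of the sets and add the corresponding spaces. The upper bound of Theorem~\ref{th:main} then holds with the sum of the functions $I$. We do not claim a matching lower bound for such unions.
\end{enumerate}

\subsection{Comparison to other approaches}\label{se:compare}

Lafferty and Wasserman (2008) and Bertin and Lecu\'e (2008) estimate at one point and assume a single set of relevant variables. Jeong and Ro\v{c}kov\'a (2023) allow smoothness to change between the cells of a partition of the cube, and Xu et al.\ (2026) allow the relevant variables to change as well. Their functions may be discontinuous, and the partition is part of the model. Our functions are continuously differentiable, but no partition is assumed and there may be infinitely many regions.

Miller and Hall (2010) allow the relevant variables to vary on a general compact support. Their guarantee for local selection excludes a set on which the relevant derivatives are small, and they do not give minimax lower bounds. We exclude no part of the support. Their calculation for a variable that is redundant everywhere treats $g$ as a function of the other variables. Theorem~\ref{th:fixed} shows that the rate associated with this reduction requires a condition on the support, when redundancy is defined by vanishing derivatives.

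\section{Theoretical properties}

Our main result gives the minimax rate separately for each support.

\begin{thm}\label{th:main}
Let $\cC$ satisfy (\ref{eq:star}), and let $\beta>1$ and $1\le s<d$. Then, for all $n\ge1$,
\[
R_n^{\rm o}(\cC)\ \asymp\ R_n(\cC)\ \asymp\ \inf_{0<h\le1}\Big\{h^{2\beta}+\frac{I(h)}{nh^s}\Big\}.
\]
The constants depend on $\cC$ only through $\Lambda$. For $h\le t_0$, the risk of $\hg_{\cE_h}$ is at most $C\{h^{2\beta}+I(h)/(nh^s)\}$ for every design and every $g\in\cG$.
\end{thm}

The first equivalence is a minimax form of the weak oracle property of Miller and Hall (2010). The second identifies the oracle rate. It also tells us exactly when that rate is the one suggested by counting variables.

\begin{cor}\label{co:iff}
Under the assumptions of Theorem~\ref{th:main}, $R_n(\cC)=O(n^{-2\beta/(2\beta+s)})$ if and only if $I(0)<\infty$, that is,
\[
\sum_{\#S=s}\int\#\{\text{connected components of }\cC(a)\}\,da<\infty .
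\]
\end{cor}

The condition holds if $\cC$ is convex. It also holds if $\cC$ is semialgebraic, since its sections then have a bounded number of components. In the convex case a standard spline space suffices.

\begin{thm}\label{th:convex}
Suppose in addition that $\cC$ is convex, and put $\delta=n^{-1/(2\beta+s)}$. Let $\Sigma_n$ consist of the sums $\sum_{\#S=s}f_S(x_S)$ on $[-1,1]^d$, where each $f_S$ is a polynomial of degree $m$ in each variable on each block of side $m\delta$. Then $\hg_{\Sigma_n}$, which does not depend on $\cC$, has risk at most $Cn^{-2\beta/(2\beta+s)}$ for every design and every $g\in\cG$.
\end{thm}

Next we replace convexity by smoothness of the boundary. For $\alpha\ge1$, call $\cC$ \emph{$\alpha$-smooth} if it satisfies (\ref{eq:star}) and $\rho$ agrees on $\{1/8\le\rho\le2\}$ with a member of $\cH(\alpha,A)$. The constants $\Lambda$ and $A$ are fixed, and are taken sufficiently large in terms of $d$ and $\alpha$. Put
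\[
\kappa=(d-s)/\alpha .
\]
The least favourable design in Theorem~\ref{th:main} may depend on $n$ and need not have a bounded density. The second part of the next result treats the uniform design $U_\cC$, which satisfies the density conditions of Miller and Hall (2010).

\begin{thm}\label{th:smooth}
Let $\beta>1$, $1\le s<d$ and $\alpha\ge1$. The suprema below are over $\alpha$-smooth supports.
\begin{enumerate}
\item If $\alpha\ne d-s$, then
\[
\sup_\cC R_n(\cC)\asymp n^{-2\beta/(2\beta+D)},\qquad D=\max(s,\ s-1+\kappa).
\]
\item If $\alpha\ne2\beta(d-s)/(2\beta+s)$, then
\[
\sup_\cC R_n(\cC,U_\cC)\asymp n^{-2\beta/(2\beta+s)}+n^{-(2\beta+1)/(2\beta+s+\kappa)}.
\]
The upper bound holds for every design with a bounded density, with a constant depending on the bound.
\end{enumerate}
At the excluded values of $\alpha$, the lower bounds still hold, and the upper bounds hold with an extra factor $\log n$.
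\end{thm}

In part 2, the second term dominates precisely when $\alpha<2\beta(d-s)/(2\beta+s)$. Thus the boundary smoothness needed to secure the $s$-dimensional rate grows linearly with the number of redundant variables. Table~\ref{tab} illustrates the size of the effect.

\begin{table}[htbp]
\centering
\caption{The exponent $\gamma$ in the worst-case risk $n^{-\gamma}$, for $d=10$, $s=2$ and $\beta=2$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
Support & Least favourable design & Uniform design\\
\hline
Convex & $2/3$ & $2/3$\\
$4$-smooth & $4/7$ & $5/8$\\
$2$-smooth & $4/9$ & $1/2$\\
Lipschitz ($\alpha=1$) & $4/13$ & $5/14$\\
\hline
No sparsity assumed & $2/7$ & $2/7$\\
\hline
\end{tabular}
\end{table}

The loss is not caused by allowing the support or the function to change with $n$.

\begin{thm}\label{th:fixed}
Under the assumptions of Theorem~\ref{th:smooth}, there is a single $\alpha$-smooth support $\cC$ such that, for all large $n$,
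\[
R_n(\cC,U_\cC)\ge c(\log n)^{-2(d-1)}\,n^{-(2\beta+1)/(2\beta+s+\kappa)} .
\]
Moreover, let $\gamma>(2\beta+1)/(2\beta+s+\kappa)$. For every sequence of estimators there is a fixed $g\in\cG$, with $\cA_g(x)=\{1,\ldots,s\}$ for all $x\in\cC$, such that under the uniform design
\[
\limsup_{n\to\infty}n^\gamma E\|\hg_n-g\|^2_{U_\cC}=\infty .
\]
\end{thm}

\appendix
\section{Technical details}

We first record some elementary properties of $I$. Each $h$-piece contains an open ball of radius $h/\Lambda$ and lies in $[-2,2]^{d-s}$. Sections are empty when $|a|>1$ and nonempty when $|a|\le1/\Lambda$. Hence
\begin{equation}\label{eq:Ibounds}
c\le I(h)\le Ch^{-(d-s)},\qquad 0<h\le1 .
\end{equation}
A path in $\{\rho(a,\cdot)<1+h\}$ remains in that set when $a$ is perturbed slightly. By compactness, $B_S(a,h)$ is therefore upper semicontinuous in $a$, and so measurable. It is nonincreasing in $h$.

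Two different components of the compact set $\cC(a)$ are separated by disjoint open sets covering $\cC(a)$. These open sets cover $\{\rho(a,\cdot)<1+h\}$ for small $h$. Consequently $B_S(a,h)\uparrow B_S(a,0)$ and $I(h)\uparrow I(0)$ as $h\downarrow0$.

Finally, homogeneity gives the following identity for $u>0$:
\begin{equation}\label{eq:dilate}
\int\#\big\{\text{components of }\{\rho(a,\cdot)<u(1+t)\}\text{ meeting }\{\rho(a,\cdot)\le u\}\big\}\,da=u^sI_S(t).
\end{equation}

A $J$-box is a closed rectangle whose edges are in the coordinate directions indexed by $J$. Write $\Delta_Qf$ for the alternating sum of $f$ over the vertices of such a box $Q$. This sum is additive when $Q$ is subdivided. The proof of the first lemma uses a truncation familiar from removability theorems of Rad\'o type.

\begin{lmm}\label{lm:box}
Let $g$ be continuously differentiable on an open set $W$, and let $J$ be nonempty. Suppose that at every point of $W$ at least one of the derivatives $\partial_jg$, $j\in J$, vanishes. Then $\Delta_Qg=0$ for every $J$-box $Q\subset W$.
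\end{lmm}

\noindent\textbf{Proof:} We use induction on $\#J$, the case $\#J=1$ being immediate. Choose $i\in J$, and put $J'=J\setminus\{i\}$, $w=\partial_ig$ and $W'=\{x\in W:w(x)\ne0\}$.

On $W'$ the hypothesis holds with $J'$ in place of $J$, both for $g$ and for $\phi\circ g$, where $\phi$ is any polynomial. Thus $\Delta_Q(\phi\circ g)=0$ for each $J'$-box $Q\subset W'$. As $\phi$ is arbitrary, there is a bijection $\pi$ from the even to the odd vertices of $Q$ such that $g(\pi v)=g(v)$.

Apply this to the translates $Q+\tau e_i$. There are finitely many bijections, so one of them works along a sequence of nonzero $\tau\to0$. By continuity it also works at $\tau=0$. Taking difference quotients gives $w(\pi v)=w(v)$. Hence
\[
\Delta_Qw_\varepsilon=0,\qquad\text{where } w_\varepsilon=w\,\mathbb{I}(|w|>\varepsilon),
\]
for every $\varepsilon>0$ and every $J'$-box $Q\subset W'$.

The same identity is trivial for boxes in $\{|w|<\varepsilon\}$. These two open sets cover $W$, so by subdivision the identity holds for every $J'$-box in $W$. Letting $\varepsilon\to0$ gives $\Delta_Qw=0$ for all such boxes. Integration in the $i$th coordinate completes the induction. $\blacksquare$

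\medskip
In particular, if $g\in\cG$ then $\Delta_Qg=0$ for every $(s+1)$-dimensional box in $\{\rho<1\}$. The next lemma is the main step. It bounds the number of free parameters left by these relations.

\begin{lmm}\label{lm:dim}
For the parameters of Section~\ref{se:est}, $\dim\cE(h,t,\lambda)\le Ch^{-s}I(t)$.
\end{lmm}

\noindent\textbf{Proof:} Note that $\Lambda m\delta\le t/4$ and $\lambda\le5/4$. For $k=0,\ldots,s+1$, put
\[
u_k=\lambda-4(s+2-k)t .
\]
Say that a grid function $f$ has property $(P_k)$ if $\Delta_Tf(x)=0$ for all $T$ with $\#T=k$ and all grid points with $\rho(x)\le u_k$. The condition in Step~1 is $(P_{s+1})$. Since $\lambda-c_1t=u_0-t$, the interpolant in Step~3 uses only grid points with $\rho\le u_0$. It therefore vanishes if $(P_0)$ holds. It suffices to find $Ch^{-s}I(t)$ linear conditions which, together with $(P_{s+1})$, imply $(P_0)$.

Suppose that $(P_{k+1})$ holds, where $k\le s$. Fix $T$ with $\#T=k$ and $a\in\delta\bZ^T$, and let $K$ be a component of $\{y:\rho(a,y)<u_k+3t\}$. Two grid points of $K$ are joined by a path in $K$. Using the edges of the grid cubes that meet this path, we can join them by a chain of neighbouring grid points, all within distance $\delta$ of $K$. On this chain $\rho\le u_{k+1}$. The increment of $\Delta_Tf$ along each step is $\pm\Delta_{T\cup\{j\}}f$ at a point of the chain, for some $j\notin T$, and so is zero. We conclude that
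\begin{equation}\label{eq:const}
\Delta_Tf(a,\cdot)\text{ is constant on the grid points of }K .
\end{equation}
Thus $(P_k)$ follows from $(P_{k+1})$ and one linear condition for each triple $(T,a,K)$ such that $K$ contains a grid point $y_K$ with $\rho(a,y_K)\le u_k$.

To count these triples, fix $T$ and choose $S\supset T$ with $\#S=s$. Associate with $(a,K)$ the half-open cube in $\bR^S$ of side $\delta$ centred at $(a,(y_K)_{S\setminus T})$. Put $u=u_k+t/8$, so that $u\le5/4$ and
\[
u(1+t)+t/8\le u_k+3t .
\]
Take $a'\in\bR^S$, and consider the pairs $(a,K)$ whose cubes contain $a'$. They all have the same $a$. For each of them, the point $z_K=(y_K)_{S^c}$ satisfies $\rho(a',z_K)\le u$.

We claim that different $K$ give points $z_K$ in different components of $\{\rho(a',\cdot)<u(1+t)\}$. Suppose that a path in this set joins $z_K$ to $z_{K'}$. Replacing the coordinates $a'_T$ by $a$ raises $\rho$ by at most $t/8$, and so produces a path in $\{\rho(a,\cdot)<u_k+3t\}$. Its ends are within $\delta/2$ of $y_K$ and $y_{K'}$, and can be joined to them by segments in the same set. Hence $K=K'$, as claimed.

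Integrating over $a'$ and using (\ref{eq:dilate}), we find that the number of pairs $(a,K)$ is at most $\delta^{-s}u^sI_S(t)$. Summing over $T$ and $k$ proves the lemma. $\blacksquare$

\begin{lmm}\label{lm:approx}
Let $g\in\cG$. Some member of $\cE(h,t,1)$ is within $Ch^\beta$ of $g$, uniformly on $\{\rho\le1-c_1t\}$. Some member of $\cE_h$ is within $Ch^\beta$ of $g$, uniformly on $\cC$.
\end{lmm}

\noindent\textbf{Proof:} Interpolation on a block is a bounded operation that reproduces polynomials of degree $m$. By Taylor's theorem, its error on $\cH(\beta,L)$ is at most $C\delta^\beta$. By Lemma~\ref{lm:box}, $g$ satisfies the condition of Step~1 with $\lambda=1$. This proves the first statement.

For the second, define
\begin{equation}\label{eq:extrap}
\tilde g(x)=\sum_{i=1}^{m+1}(-1)^{i+1}\binom{m+1}{i}g\{(1-ic_1h)x\}.
\end{equation}
Then $\tilde g\in\cH(\beta,2^{m+1}L)$. Also $\tilde g(x)-g(x)$ is, up to sign, a difference of order $m+1$ and step $c_1h$ of the function $\tau\mapsto g\{(1-\tau)x\}$. Hence $|\tilde g-g|\le Ch^\beta$ on $\cC$. Each dilation in (\ref{eq:extrap}) maps boxes in $\{\rho<1+c_1h\}$ to boxes in $\{\rho<1\}$. Thus $\tilde g$ satisfies the condition of Step~1 with $t=h$ and $\lambda=1+c_1h$, and its interpolant is the required function. $\blacksquare$

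\medskip
The following bound is that of Forster and Warmuth (2002), in the form for unbounded responses given by Mourtada et al.\ (2021). We include the short proof.

\begin{lmm}\label{lm:fw}
If $|g|\le L$ and $\cE$ is a finite-dimensional space of bounded measurable functions, then for every design
\[
E\|\hg_\cE-g\|_\mu^2\le\inf_{f\in\cE}\|f-g\|_\mu^2+\frac{2(L^2+\sigma^2)\dim\cE}{n+1}.
\]
\end{lmm}

\noindent\textbf{Proof:} Add an independent observation and form $P$ from all $n+1$ predictors. Put $p_i=P_{ii}$ and $Z_i=\sum_{j\ne i}P_{ij}Y_j$. The prediction of $Y_i$ from the other observations is $(1-p_i)Z_i$, and the least squares residual is $(1-p_i)Y_i-Z_i$. Now
\[
\{Y_i-(1-p_i)Z_i\}^2-\{(1-p_i)Y_i-Z_i\}^2=(2p_i-p_i^2)(Y_i^2-Z_i^2)\le2p_iY_i^2 .
\]
Sum over $i$, and bound the residual sum of squares by $\sum_i\{Y_i-f(X_i)\}^2$. The result follows on taking expectations, using exchangeability, $\sum_ip_i\le\dim\cE$ and $E(Y_i^2\mid X_i)\le L^2+\sigma^2$. $\blacksquare$

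\medskip
For the lower bounds, fix $S$ with $\#S=s$. Choose $g_0\in\cH(\beta,L/2)$ equal to $c_0\sum_{j\in S}x_j$ on $[-2,2]^d$, where $0<c_0\le L$. Let
\[
\cG_S=\{g_0+f:\ f\in\cH(\beta,c_0/2),\ \partial_jf=0\text{ on }\cC\text{ for all }j\notin S\}.
\]
This is a convex subset of $\cG$, and $\cA_g(x)=S$ on $\cC$ for all its members. On $\cG_S$ the oracle therefore has no information about which member is the true one.

\begin{lmm}\label{lm:lower}
Let $0<h\le1$ and $\delta=h/(4\Lambda)$. Consider a finite collection of pairs $(a,K)$, where $K$ is an $h$-piece at $a$ and distinct values of $a$ are at least $2\delta$ apart. Put
\[
\cC_{a,K}=\{x\in\cC:|x_S-a|\le\delta/2,\ x_{S^c}\in K\}.
\]
Then, for every design and every estimator,
\[
\sup_{g\in\cG_S}E\|\hg-g\|_\mu^2\ge c\sum_{(a,K)}\min\{h^{2\beta}\mu(\cC_{a,K}),\,n^{-1}\}.
\]
For $g_1\in\cG_S$ and $0<\eta\le1$, the same bound holds over $(1-\eta)g_1+\eta\cG_S$, with $c\eta^2$ in place of $c$.
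\end{lmm}

\noindent\textbf{Proof:} Let $\phi:\bR^S\to[0,1]$ be smooth, supported in the open unit ball, and equal to $1$ on the ball of radius $1/2$. Let $\omega_\delta$ be a fixed smooth probability density on $\bR^{S^c}$, rescaled to be supported in the ball of radius $\delta$. Define
\[
f_{a,K}(x)=c\,\delta^\beta\phi\{(x_S-a)/\delta\}\,(\mathbb{I}_K*\omega_\delta)(x_{S^c}).
\]
The pieces at a given $a$ are disjoint, as are the supports of the factors $\phi$ for different $a$. Hence any sum $\sum\theta_{a,K}f_{a,K}$ with coefficients in $[0,1]$ has derivatives of each order $k\le m+1$ bounded by $Cc\,\delta^{\beta-k}$. For small $c$ the sum lies in $\cH(\beta,c_0/2)$.

Suppose that $x=(x_S,y)\in\cC$ and $|x_S-a|\le\delta$. On the ball of radius $2\delta$ about $y$ we have $\rho(a,\cdot)\le1+3\Lambda\delta<1+h$. That ball is thus either contained in $K$ or disjoint from it, and $\mathbb{I}_K*\omega_\delta$ is constant near $y$, with value $\mathbb{I}_K(y)$. It follows that $g_0+\sum\theta_{a,K}f_{a,K}\in\cG_S$. It also follows that the functions $f_{a,K}$ are nonzero on disjoint subsets of $\cC$, and that $f_{a,K}=c\delta^\beta$ on $\cC_{a,K}$.

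We finish with Assouad's argument (see Tsybakov, 2009, Chapter~2). Scale each $f_{a,K}$ down, if necessary, so that $\|f_{a,K}\|^2_\mu\le\sigma^2/n$, and give the coefficients independent uniform values in $\{0,1\}$. Changing one coefficient gives Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, any estimate of that coefficient is wrong with probability at least $1/4$. When the nearest-value estimate is wrong, the loss on the corresponding subset is at least $\|f_{a,K}\|_\mu^2/4$. Summation gives the first bound. For the second, use the functions $\eta f_{a,K}$ and the base function $(1-\eta)g_1+\eta g_0$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:main}:} The bound for $\hg_{\cE_h}$ follows from Lemmas~\ref{lm:dim}--\ref{lm:fw}. If $h>t_0$, the zero estimator has risk at most $L^2\le Ch^{2\beta}$. This proves the upper bound for $R_n(\cC)$.

For the lower bound, fix $h$ and choose $S$ to maximise $I_S(h)$. Put $\delta=h/(4\Lambda)$. By averaging over translates, some translate of $2\delta\bZ^S$ carries
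\[
M\ge(2\delta)^{-s}I_S(h)\ge ch^{-s}I(h)
\]
pairs $(a,K)$. Each $\cC_{a,K}$ is nonempty. Let $\mu$ put mass $1/M$ on one point of each. Lemma~\ref{lm:lower} gives
\begin{equation}\label{eq:low}
R_n^{\rm o}(\cC)\ge c\min\{h^{2\beta},\,I(h)/(nh^s)\},\qquad0<h\le1 .
\end{equation}

Let $h_*$ be the supremum of those $h\le1$ for which $h^{2\beta}\le I(h)/(nh^s)$. It is positive by (\ref{eq:Ibounds}). Since $I(h)/h^s$ is decreasing, (\ref{eq:low}) at $h_*/2$ gives $R_n^{\rm o}(\cC)\ge ch_*^{2\beta}$. If $h_*<1/2$, the infimum in the theorem is at most $2(2h_*)^{2\beta}$, as we see by taking $h=2h_*$. If $h_*\ge1/2$, it is at most $1+I(1)\le C$. In both cases it is at most $CR_n^{\rm o}(\cC)$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary~\ref{co:iff}:} If $I(0)<\infty$, take $h=n^{-1/(2\beta+s)}$ in Theorem~\ref{th:main}. Conversely, suppose that $R_n(\cC)\le C'n^{-2\beta/(2\beta+s)}$ for all $n$. In (\ref{eq:low}) take $n=\lceil bh^{-(2\beta+s)}\rceil$, where $b$ is a constant so large that $ch^{2\beta}>C'n^{-2\beta/(2\beta+s)}$. The minimum must then be its second term, so
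\[
I(h)\le(C'/c)\{hn^{1/(2\beta+s)}\}^s .
\]
The right side is bounded as $h\downarrow0$, and hence $I(0)<\infty$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:convex}:} Put $h=t=4\Lambda m\delta$ and $\lambda=1+c_1h$. If $h>t_0$, then $n$ is bounded and Lemma~\ref{lm:fw} with $f=0$ suffices. Otherwise the function $\tilde g$ of (\ref{eq:extrap}) has property $(P_{s+1})$.

Suppose that a grid function $f$ has property $(P_{k+1})$. Since $\rho$ is convex, there is at most one component $K$ for each $(T,a)$. By (\ref{eq:const}), $\Delta_Tf$ is then a function of $x_T$ alone on the grid points with $\rho\le u_k$. Extend this function to $\delta\bZ^T$, and write it as $\Delta_TG_T$ by taking cumulative sums in each coordinate. If $T'\ne T$ and $\#T'=k$, then $\Delta_{T'}G_T=0$. Therefore $f-\sum_{\#T=k}G_T$ has property $(P_k)$.

Descending from $k=s$ to $k=0$, we find that $\tilde g$ equals a sum of functions of at most $s$ coordinates on the grid points with $\rho\le u_0$. Blockwise interpolation preserves this form. So some member of $\Sigma_n$ is within $C\delta^\beta$ of $g$ on $\cC$. As $\dim\Sigma_n\le C\delta^{-s}$, Lemma~\ref{lm:fw} completes the proof. $\blacksquare$

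\medskip
Two more lemmas are needed for smooth supports. The first uses the polynomial approximation method mentioned in the introduction. It relies on the fact that the members of a semialgebraic family have a uniformly bounded number of connected components (Bochnak et al., 1998, Section~9.3).

\begin{lmm}\label{lm:count}
If $\cC$ is $\alpha$-smooth, then $I(t)\le C\big(1+\int_t^1\tau^{-\kappa}\,d\tau\big)$ for $0<t\le1$.
\end{lmm}

\noindent\textbf{Proof:} Fix $S$ and $a\in[-1,1]^S$, and put $F=\rho(a,\cdot)$. Let $b(u)$ be the number of components of $\{F<u(1+t)\}$ that meet $\{F\le u\}$. By (\ref{eq:dilate}), it suffices to bound $\int_{1/2}^1b(u)\,du$ uniformly in $a$.

Order points by their value of $F$, breaking ties lexicographically. For $0<\tau\le2$, let $\cM(\tau)$ be the set of $y$ such that $1/4<F(y)\le1$ and $y$ is the least point of its component of $\{F<F(y)+\tau\}$. We claim that
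\begin{equation}\label{eq:deep}
\#\cM(\tau)\le C\tau^{-\kappa}.
\end{equation}

Cover $[-1,1]^{d-s}$ by $O(\tau^{-\kappa})$ closed cubes of side $c\tau^{1/\alpha}$. For small $c$, on each cube $Q$ that meets $\cM(\tau)$ the function $F$ is within $\tau/4$ of a polynomial $p$ of degree less than $\alpha$. The set $Z$ of local minimisers of $p$ on $Q$ is semialgebraic, uniformly in $p$ and $Q$, and so has at most $C$ components. A function on $Q$ has only countably many local minimum values, so $p$ is constant on each component of $Z$.

For $y\in\cM(\tau)\cap Q$, minimise $p$ over the component of $Q\cap\{p\le p(y)\}$ containing $y$. Semialgebraic sets are locally connected, so the minimiser lies in $Z$. Suppose that two such points $y$ and $y'$, with $y$ preceding $y'$, lead to the same component of $Z$. They then lie in a connected set on which $p\le\max\{p(y),p(y')\}$, and hence $F\le F(y')+\tau/2$. This contradicts $y'\in\cM(\tau)$. So each cube contains at most $C$ points of $\cM(\tau)$, proving (\ref{eq:deep}).

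Now let $u\in[1/2,1]$. Among the components counted by $b(u)$, at most $C$ contain a point with $F\le1/4$, because each such component contains a ball of radius $1/(4\Lambda)$. The least point $y$ of any other component belongs to $\cM(\tau)$, where $\tau=u(1+t)-F(y)\in[t/2,2]$. All these points lie in the finite set $\cM(t/2)$. Changing variable from $u$ to $\tau$ separately for each $y$, we obtain
\[
\int_{1/2}^1b(u)\,du\le C+\int_{t/2}^2\#\cM(\tau)\,d\tau .
\]
The lemma follows from (\ref{eq:deep}). $\blacksquare$

\medskip
We now construct supports with many pieces. Let $\rho_0$ be a gauge as in (\ref{eq:star}) that is smooth away from the origin and equals $x_1$ on the cone $\{|x_j|\le x_1/2\text{ for }j\ge2\}$. For instance, combine $x_1$ and the Euclidean norm using a smooth cutoff that is homogeneous of degree zero. On the cone write $z_j=x_j/x_1$, for $j\ge2$.

Let $Q$ be a cube of side $\ell$ whose concentric double lies in $(-1/2,1/2)^{d-1}$. Let $\chi_Q$ be a fixed smooth cutoff with values in $[0,1]$, rescaled to equal $1$ on $Q$ and to be supported in the double. For $0<w\le\ell/4$, put
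\[
\psi_{Q,w}(z)=w^\alpha\chi_Q(z)\sum_{j>s}\sin^2(\pi z_j/w).
\]
Its derivatives of order $k$ are $O(w^{\alpha-k})$, so its H\"older norm of order $\alpha$ is bounded uniformly in $Q$ and $w$. The same is true of any sum $\psi$ of such functions whose doubled cubes are disjoint. Define $\rho=x_1\{1+\psi(z)\}$ on the cone and $\rho=\rho_0$ elsewhere. The resulting support is $\alpha$-smooth, for $\Lambda$ and $A$ depending only on $d$ and $\alpha$.

\begin{lmm}\label{lm:teeth}
Suppose that $\psi_{Q,w}$ is one of the terms of $\psi$. Let $S=\{1,\ldots,s\}$ and $h=w^\alpha/2$. There is a collection as in Lemma~\ref{lm:lower} containing at least $c\,\ell^{d-1}h^{1-s-\kappa}$ pairs, each of which satisfies $U_\cC(\cC_{a,K})\ge c\,h^{s+\kappa}$.
\end{lmm}

\noindent\textbf{Proof:} Put $a_1=1-h/2$ and $\delta=h/(4\Lambda)$. Choose $(a_2,\ldots,a_s)$ on a grid of spacing $2\delta$, with $(a_2,\ldots,a_s)/a_1$ in the projection of $Q$. There are at least $c(\ell/h)^{s-1}$ choices.

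In the coordinates $(z_j)_{j>s}$, take the cells of side $w$ centred at points of $w\bZ^{d-s}$ and contained in the projection of $Q$. There are at least $c(\ell/w)^{d-s}$ of them. On the boundary of each cell,
\[
\rho(a,\cdot)\ge(1-h/2)(1+2h)\ge1+h .
\]
On a concentric cube of side $cw$, the sum of squared sines is at most $1/8$. There,
\[
\rho(a,\cdot)\le(1-h/2)(1+h/4)\le1-h/4 .
\]
Each cell therefore contains its own $h$-piece $K$. The set $\cC_{a,K}$ contains the product of $\{|x_S-a|\le\delta/2\}$ and the inner cube, and so has volume at least $ch^sw^{d-s}$. Since $w^{d-s}\asymp h^\kappa$, both assertions follow. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:smooth}:} By Lemma~\ref{lm:count}, $I(h)$ is bounded if $\kappa<1$, is $O\{\log(2/h)\}$ if $\kappa=1$, and is $O(h^{1-\kappa})$ if $\kappa>1$. The upper bound in part 1 follows from Theorem~\ref{th:main}.

For part 2, suppose first that $\kappa>1$, and take $n$ large. Put $t_j=2^{-j}t_0$, and let $J$ be the least index with $t_J\le n^{-1/(2\beta+s+\kappa)}$. For $j\le J$, set
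\[
h_j=\min\{t_j,(nt_j^\kappa)^{-1/(2\beta+s)}\}\asymp(nt_j^\kappa)^{-1/(2\beta+s)}.
\]
Divide $\cC$ into the core $\{\rho\le1-c_1t_0\}$, the layers $\{1-c_1t_{j-1}<\rho\le1-c_1t_j\}$ for $1\le j\le J$, and the remaining outer layer. If the density is bounded, the $j$th region has probability at most $Ct_j$, and the outer layer has probability at most $Ct_J$.

Use $\cE(h_j,t_j,1)$ on the $j$th region and $\cE_{t_J}$ on the outer layer, and let $\cE$ be the direct sum of these restricted spaces. By Lemmas~\ref{lm:dim}--\ref{lm:fw} and \ref{lm:count}, the risk of $\hg_\cE$ is at most
\[
C\sum_{j=0}^J\Big(t_jh_j^{2\beta}+\frac{t_j^{1-\kappa}}{nh_j^s}\Big)
\le Cn^{-2\beta/(2\beta+s)}\sum_{j=0}^Jt_j^{\,1-2\beta\kappa/(2\beta+s)} .
\]
Here the outer layer has been absorbed into the term $j=J$, since $h_J\asymp t_J$. If $\kappa<1+s/(2\beta)$, the last sum is bounded. If $\kappa>1+s/(2\beta)$, its final term dominates, and the risk is $O(t_J^{2\beta+1})$. At equality the sum is $O(\log n)$. When $\kappa\le1$, run the same argument with any $\kappa'\in(1,1+s/(2\beta))$, using $I(t)\le Ct^{1-\kappa'}$. This proves the upper bounds.

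For the lower bounds, note first that every support contains the ball of radius $1/\Lambda$ about the origin. Take a grid of values $a$ near zero, and for each the piece containing $y=0$. This gives at least $ch^{-s}$ pairs with $U_\cC(\cC_{a,K})\ge ch^s$. With $h\asymp n^{-1/(2\beta+s)}$, Lemma~\ref{lm:lower} yields the lower bound $cn^{-2\beta/(2\beta+s)}$ in both parts.

Next use a support with a single term $\psi_{Q,w}$, where $Q$ is fixed. Lemma~\ref{lm:teeth} gives $I(h)\ge ch^{1-\kappa}$ by the following observation: its proof applies, with the same order of count, to a design putting equal mass on one point of each $\cC_{a,K}$, and for that design Lemma~\ref{lm:lower} gives
\[
R_n(\cC)\ge c\min(h^{2\beta},\,h^{1-s-\kappa}/n).
\]
Only this last inequality is needed. For $\kappa\ge1$, choose $h\asymp n^{-1/(2\beta+s-1+\kappa)}$ to complete part 1. Under the uniform design, the same two lemmas give, for general $\ell$,
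\begin{equation}\label{eq:unif}
\inf_{\hg}\sup_{g\in\cG_S}E\|\hg-g\|^2_{U_\cC}\ge c\,\ell^{d-1}\min(h^{2\beta+1},\,h^{1-s-\kappa}/n).
\end{equation}
Choosing $h\asymp n^{-1/(2\beta+s+\kappa)}$ completes part 2. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:fixed}:} Take $\psi=\sum_{k\ge k_0}\psi_{Q_k,w_k}$, where $w_k=2^{-k}$ and the cubes $Q_k$ have side $k^{-2}$ and disjoint doubles. This is possible for large $k_0$. Given a large $n$, choose $k$ so that $w_k^\alpha\asymp n^{-1/(2\beta+s+\kappa)}$. Then $k\asymp\log n$, and (\ref{eq:unif}) gives the first assertion.

For the second, regard $\cG_S$ as a set of functions on $\cC$. It is compact in the uniform norm, by the Arzel\`a--Ascoli theorem applied to the functions and their first derivatives. By Fatou's lemma, the risk of $\hg_n$ is lower semicontinuous in $g$.

Suppose that $\limsup_nn^\gamma E\|\hg_n-g\|^2_{U_\cC}$ is finite for every $g\in\cG_S$. Then $\cG_S$ is the union, over integers $N$, of the closed sets on which $n^\gamma E\|\hg_n-g\|^2_{U_\cC}\le N$ for all $n\ge N$. By Baire's theorem, one of these sets has a relative interior point $g_1$. It therefore contains $(1-\eta)g_1+\eta\cG_S$ for some $\eta>0$. By the last part of Lemma~\ref{lm:lower}, the lower bound just proved holds on this subset with an extra factor $\eta^2$. This contradicts $\gamma>(2\beta+1)/(2\beta+s+\kappa)$. $\blacksquare$

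\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Bertin, K. and Lecu\'e, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. \emph{Electron. J. Stat.} \textbf{2}.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E. and Stojisavljevi\'c, V. (2022). Coarse nodal count and topological persistence. arXiv:2206.06347.

Cohen-Steiner, D., Edelsbrunner, H., Harer, J. and Mileyko, Y. (2010). Lipschitz functions have $L_p$-stable persistence. \emph{Found. Comput. Math.} \textbf{10}.

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} \textbf{40}.

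Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} \textbf{64}.

Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} \textbf{24}.

Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. \emph{Ann. Statist.} \textbf{36}.

Miller, H. and Hall, P. (2010). Local polynomial regression and variable selection. arXiv:1006.3342.

Mourtada, J., Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. \emph{Math. Stat. Learn.} \textbf{4}.

Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013). Nonparametric sparsity and regularization. \emph{J. Mach. Learn. Res.} \textbf{14}.

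Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} \textbf{10}.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.} \textbf{22}.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Ann. Statist.} \textbf{43}.

Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.
}

\end{document}
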